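\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\qbinom}{\genfrac{[}{]}{0pt}{}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp total positivity thresholds for Gram matrices of Abel bases and of $q$-Abel bases of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gram matrix on $[0,1]$ of the $q$-Abel basis of degree $n$ is known to be strictly totally positive when the parameter $\alpha$ is nonpositive. This work determines how far that range extends. For the classical Abel basis ($q=1$) and every $n\ge2$, the matrix is totally positive if and only if $\alpha\le c_n$, where $c_n\sim1.4457\ldots/n^2$ is the smallest node of the $n$-point right Gauss--Radau rule. For fixed $q>0$, $q\ne1$, and all sufficiently large $n$, the threshold is instead the first positive root of the corner entry of the matrix, and it is asymptotic to $|1-q|\min(q,1/q)^{n-1}$. In both cases total positivity is strict exactly below the threshold. Finally, for $q=1$ and $0<\alpha<c_n$, the bidiagonal factorization is obtained, and it is shown to be computable to high relative accuracy when $\alpha/c_n$ is bounded away from $1$.
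\end{abstract}

\section{Introduction}

The Abel polynomials $x(x-j\alpha)^{j-1}$, with $\alpha\in\mathbb R$, are one of the basic sequences of binomial type. For $q>0$, their $q$-analogues (cf. \cite{Johnson}) are
\begin{equation}\label{eq:abel}
A_0(x):=1,\qquad A_j(x):=x\prod_{l=1}^{j-1}\bigl(xq^l-\alpha[j]\bigr),\quad j\ge1,
\end{equation}
where $[j]:=1+q+\cdots+q^{j-1}$. The classical polynomials correspond to $q=1$. The Gram matrix of the basis $(A_0,\ldots,A_n)$ is
\begin{equation}\label{eq:gram}
G_n=G_n^{(q,\alpha)}:=\Bigl(\int_0^1A_i(x)A_j(x)\,dx\Bigr)_{0\le i,j\le n}.
\end{equation}
For $q=1$ and $\alpha=0$ it is the Hilbert matrix.

Such matrices are very ill-conditioned. However, if they are totally positive and their bidiagonal factorization is accurately known, many algebraic problems involving them can be solved to high relative accuracy \cite{Koev05,Koev07,MM}. This approach has been applied to Gram matrices of geometric, Poisson, Said--Ball and $q$-Bernstein bases \cite{MPRgeo,MPRsaid,MPRq}. In particular, it is proved in \cite{MPRsaid} that a totally positive polynomial basis on a compact interval has a totally positive Gram matrix.

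The closest earlier work is that of Khiar, Mainar, Royo-Amondarain and Rubio \cite{KMRR}. They factorized the matrix $L$ of monomial coefficients of \eqref{eq:abel} and showed that it is totally positive exactly when $\alpha\le0$. Writing $G_n=LHL^T$, with $H$ the Hilbert matrix, they deduced that $G_n$ is strictly totally positive for $\alpha\le0$. Coefficientwise total positivity of closely related matrices, which enumerate rooted forests, is due to Sokal \cite{Sokal} and Gilmore \cite{Gilmore}.

None of these arguments applies when $\alpha>0$. In that case $L$ has entries of both signs and, for small $\alpha$, the basis changes sign inside $(0,1)$. By continuity, $G_n$ remains strictly totally positive for $\alpha$ close to $0$. As far as we know, no explicit positive range has been given, nor has it been decided whether total positivity can return once it is lost.

In this paper we answer both questions for $q=1$ and every $n\ge2$. The matrix $G_n$ is totally positive if and only if $\alpha$ does not exceed the smallest node $c_n$ of the $n$-point right Gauss--Radau rule on $[0,1]$ (Theorem~\ref{thm:main}). The obstruction is a minor of order $n-1$. The main task is to show that no other minor vanishes earlier. For this we write the relevant minors as Cauchy-like determinants, and we bound the resulting perturbation of the identity uniformly in $n$.

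For fixed $q\ne1$ and all sufficiently large $n$ we also find the exact range, and the obstruction is now the single entry $\int_0^1A_n$ (Theorem~\ref{thm:q}). The two cases behave very differently. At the threshold, the largest zero of $A_n$ is smaller than $1.45/n$ if $q=1$, whereas it equals $1-1/n+o(1/n)$ if $q\ne1$.

Section~\ref{sec:not} collects the classical results that we use. Section~\ref{sec:fac} factorizes the initial minors for $q=1$, and Section~\ref{sec:tp} determines their signs. Section~\ref{sec:q} treats $q\ne1$. Section~\ref{sec:hra} deals with the bidiagonal factorization for $q=1$ and its accurate computation.

\section{Notations and auxiliary results}\label{sec:not}

A matrix is \emph{totally positive} (TP) if it has no negative minor, and \emph{strictly totally positive} (STP) if every minor is positive. A minor is \emph{initial} if it uses consecutive rows and the first columns, or consecutive columns and the first rows. By Theorem 4.1 of \cite{GP}, a square matrix is STP if and only if its initial minors are positive. We also need the following result, which is Theorem 5 of \cite{KMRR}.

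\begin{theorem}\label{thm:known}
If $q>0$ and $\alpha\le0$, then $G_n$ is STP.
\end{theorem}

Let $B_j:=q^{-\binom j2}A_j$, which is monic. For $0\le m\le n$ we always write $k:=n-m+1$, and we define
\begin{equation}\label{eq:Delta}
\Delta_{n,m}=\Delta_{n,m}(\alpha):=\det\Bigl(\int_0^1B_j(x)\,x^{h-1}dx\Bigr)_{m\le j\le n,\ 1\le h\le k}.
\end{equation}
Column operations show that $x^{h-1}$ can be replaced here by any monic polynomial of degree $h-1$. Hence $\Delta_{n,m}$ is, up to a power of $q$, the minor of $G_n$ with rows $m,\ldots,n$ and columns $0,\ldots,k-1$.

For $\alpha=0$ the matrix in \eqref{eq:Delta} is the Cauchy matrix $C=(1/(j+h))$. Recall that
\begin{equation}\label{eq:cauchy}
\det\Bigl(\frac1{x_j+y_h}\Bigr)=\frac{\prod_{i<j}(x_j-x_i)\prod_{l<h}(y_h-y_l)}{\prod_{j,h}(x_j+y_h)},
\end{equation}
so that $\Delta_{n,m}(0)>0$. The inverse of $C$ is given by (see \cite{Schechter})
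\begin{equation}\label{eq:cinv}
(C^{-1})_{h,j}=\frac{\mu_j\nu_h}{j+h},\qquad
\mu_j:=\frac{\prod_{l=1}^k(j+l)}{\prod_{m\le i\le n,\,i\ne j}(j-i)},\qquad
\nu_h:=\frac{\prod_{i=m}^n(i+h)}{\prod_{1\le l\le k,\,l\ne h}(h-l)}.
\end{equation}
Since $B_j(0)=0$ for $j\ge1$, row operations show that $\Delta_{n,0}$ and $\Delta_{n,1}$ do not depend on $\alpha$. As $G_n$ is symmetric, we obtain the following test.

\begin{lemma}\label{lem:test}
The matrix $G_n$ is STP if and only if $\Delta_{N,m}>0$ whenever $2\le m\le N\le n$. If $G_n$ is TP, all these determinants are nonnegative.
\end{lemma}

The shifted Jacobi polynomials
\[
R_l^{(a,b)}(x):={}_2F_1(-l,\,l+a+b+1;\,a+1;\,x),\qquad a,b\ge0,
\]
are orthogonal on $[0,1]$ for the weight $x^a(1-x)^b$. Their zeros are simple, lie in $(0,1)$, and strictly interlace for consecutive degrees. The derivative of $R_l^{(a,b)}$ is a multiple of $R_{l-1}^{(a+1,b+1)}$. Moreover, by Theorem 7.32.1 of \cite{Szego},
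\begin{equation}\label{eq:szego}
|R_l^{(a,b)}(x)|\le R_l^{(a,b)}(0)=1,\qquad 0\le x\le1,\quad a\ge b.
\end{equation}
The nodes of the $n$-point right Gauss--Radau rule on $[0,1]$ are $1$ and the zeros of
\begin{equation}\label{eq:F}
F_n(x):=R_{n-1}^{(0,1)}(x)=\sum_{l\ge0}\frac{(-x)^l}{l!^2}\prod_{i=1}^l(n^2-i^2).
\end{equation}
For $n\ge2$, let $c_n$ be the smallest zero of $F_n$. Thus $c_2=1/3$, $c_3=(4-\sqrt6)/10$, and the sequence $(c_n)$ is decreasing. By \eqref{eq:F}, $F_n(x/n^2)$ tends locally uniformly to the Bessel function $J_0(2\sqrt x)$. Hence $n^2c_n\to j_{0,1}^2/4=1.4457\ldots$, where $j_{0,1}$ is the first positive zero of $J_0$.

Finally, comparison with the Frobenius norm shows that, for a square matrix $M$ and a vector $w$,
\begin{equation}\label{eq:frob}
|M_{ij}|\le c\,w_iw_j\ \text{ for all }i,j\quad\Longrightarrow\quad\|M\|_2\le c\,\|w\|_2^2 .
\end{equation}

\section{Factorization of the initial minors for Abel bases}\label{sec:fac}

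In this section and the next one $q=1$, so that $B_j=A_j=x(x-j\alpha)^{j-1}$. We begin with the minor that will determine the threshold.

\begin{proposition}\label{prop:radau}
For $n\ge2$ and $\alpha\in\mathbb R$, we have $\Delta_{n,2}(\alpha)=\Delta_{n,2}(0)F_n(\alpha)$.
\end{proposition}

\begin{proof}
The polynomial $f(x):=xR_{n-1}^{(1,0)}(x)$ is orthogonal on $[0,1]$ to $1,x,\ldots,x^{n-2}$. Comparing coefficients gives $f'=F_n$. Write $f=\sum_{j=1}^nf_jA_j$. Then $f_n\neq0$ is the leading coefficient of $f$, which does not depend on $\alpha$. Since $A_j'(x)=j(x-\alpha)(x-j\alpha)^{j-2}$ for $j\ge2$, we have $f_1=f'(\alpha)=F_n(\alpha)$.

The row vectors $\mathbf r_j:=(\int_0^1A_jx^{h-1}dx)_{1\le h\le n-1}$ satisfy $\sum_jf_j\mathbf r_j=0$. Therefore
\[
f_n\Delta_{n,2}=\det(\mathbf r_2,\ldots,\mathbf r_{n-1},f_n\mathbf r_n)=-f_1\det(\mathbf r_2,\ldots,\mathbf r_{n-1},\mathbf r_1)=(-1)^{n-1}F_n(\alpha)\,\Delta_{n-1,1}.
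\]
The result follows because $\Delta_{n-1,1}$ does not depend on $\alpha$ and $F_n(0)=1$.
\end{proof}

From now on, $\Lambda:=1.45$.

\begin{lemma}\label{lem:cn}
For every $n\ge2$, $c_n<\Lambda/n^2$.
\end{lemma}

\begin{proof}
At $x=\Lambda/n^2$ the terms of \eqref{eq:F} alternate in sign, and their moduli are nonincreasing from $l=1$ on. So $F_n(\Lambda/n^2)$ is at most the sum of the terms with $l\le4$. We expand this sum in powers of $t:=1/n^2\le1/4$ and round the coefficients upwards. This gives
\[
F_n(\Lambda/n^2)\le-0.0013-0.22\,t+0.05\,t^2-3.2\,t^3+4.5\,t^4<0 .
\]
As $F_n(0)=1$, the claim follows.
\end{proof}

To deal with the other minors, let $1\le m\le n$ and $0<\alpha<1/n$, and put
\[
u_j:=\Bigl(\frac{j\alpha}{1-j\alpha}\Bigr)^j,\qquad v_h:=\Bigl(\frac{h\alpha}{1+h\alpha}\Bigr)^h,
\]
\begin{equation}\label{eq:ab}
a_j:=\frac{u_j\,(j+k)!}{j!\,(j-m)!\,(n-j)!}\quad(m\le j\le n),\qquad
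b_h:=\frac{v_h\,(n+h)!}{(m+h-1)!\,(h-1)!\,(k-h)!}\quad(1\le h\le k).
\end{equation}
Let $S$ be the symmetric $k\times k$ matrix with entries
\begin{equation}\label{eq:S}
S_{ij}:=\sqrt{a_ia_j}\,\sum_{h=1}^k\frac{(-1)^{h-1}b_h}{(i+h)(j+h)},\qquad m\le i,j\le n.
\end{equation}

\begin{theorem}\label{thm:fac}
For $1\le m\le n$ and $0<\alpha<1/n$,
\begin{equation}\label{eq:fac}
\frac{\Delta_{n,m}(\alpha)}{\Delta_{n,m}(0)}=\prod_{j=m}^n(1-j\alpha)^j\,\prod_{h=1}^k(1+h\alpha)^h\;\det\bigl(I-(-1)^mS\bigr).
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:Delta}, replace $x^{h-1}$ by $(x+h\alpha)^{h-1}$. The derivative of $(x-j\alpha)^j(x+h\alpha)^h$ is $(j+h)A_j(x)(x+h\alpha)^{h-1}$, and so
\[
\int_0^1A_j(x)(x+h\alpha)^{h-1}dx=(1-j\alpha)^j(1+h\alpha)^h\,\frac{1-(-1)^ju_jv_h}{j+h}.
\]
Hence $\Delta_{n,m}(\alpha)$ equals the two products in \eqref{eq:fac} times $\det(C-UCV)$, where $U:=\operatorname{diag}((-1)^ju_j)$ and $V:=\operatorname{diag}(v_h)$.

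By \eqref{eq:cinv}, $C^{-1}=\operatorname{diag}(\nu_h)\,C^T\operatorname{diag}(\mu_j)$. Moreover,
\[
(-1)^ju_j\mu_j=(-1)^na_j,\qquad v_h\nu_h=(-1)^{k-h}b_h,\qquad(-1)^{n+k-1}=(-1)^m .
\]
Thus $UCVC^{-1}$ is diagonally similar to $(-1)^mS$. We conclude from $\det(C-UCV)=\det C\cdot\det(I-UCVC^{-1})$.
\end{proof}

\section{Total positivity of Gram matrices of Abel bases}\label{sec:tp}

We shall prove that $I-(-1)^mS$ is positive definite when $m\ge3$ and $0<\alpha\le\Lambda/n^2$. In the next two lemmas we assume that
\begin{equation}\label{eq:standing}
n\ge4,\qquad3\le m\le n,\qquad0<\alpha\le\Lambda/n^2 .
\end{equation}
Write $S_{ij}=w_iw_j\gamma_{ij}$, where
\[
w_j:=\frac{\sqrt{a_jb_1}}{j+1},\qquad
\gamma_{ij}:=\sum_{h=1}^k(-1)^{h-1}\frac{b_h}{b_1}\,\frac{(i+1)(j+1)}{(i+h)(j+h)}.
\]
We also put
\[
\beta_j:=\frac{j+1}{j+2},\qquad\theta:=\frac{\alpha k(n+1)}{1+\alpha},\qquad\eta:=\frac{\alpha(1+\alpha)(k-1)(n+2)}{(1+2\alpha)^2}.
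\]
Since $(k-1)(n+2)=k(n+1)-(m+1)$ and $k\le n-2$, we have
\begin{equation}\label{eq:eta}
\eta=\Bigl(\frac{1+\alpha}{1+2\alpha}\Bigr)^2\Bigl(\theta-\frac{(m+1)\alpha}{1+\alpha}\Bigr),\qquad0\le\eta\le\theta\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:w}
Under \eqref{eq:standing}, the following bounds hold:
\[
\begin{array}{llll}
\sum_jw_j^2\beta_j^2<1.93&\text{if }m=3,\qquad&\|w\|_2^2\le1.142\,\theta&\text{if }m=4,\\[4pt]
\|w\|_2^2<1.33&\text{if }m=5,&\|w\|_2^2<0.89&\text{if }m\ge6.
\end{array}
\]
\end{lemma}

\begin{proof}
From \eqref{eq:ab},
\[
a_jb_1=\frac\theta{m!}\,\frac{j^j}{j!\,(j-m)!}\prod_{i=1}^j\frac{\alpha(n+1-i)(k+i)}{1-j\alpha}.
\]
As $k\le n-2$, we have $(n+1-i)(k+i)\le n^2-n-(i-1)(i-2)$. The mean of the right-hand side over $1\le i\le j$ is $n^2-n-(j-1)(j-2)/3$. This mean is at most $n^2-\Lambda j$: for $j=3$ because $n\ge4$, and for $j\ge4$ because $n\ge j$ and $(j-1)(j-2)/3\ge j/2$. Furthermore, $\alpha(n^2-\Lambda j)\le\Lambda(1-j\alpha)$. The inequality between the arithmetic and geometric means now gives
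\begin{equation}\label{eq:ajb}
a_jb_1\le\frac\theta{m!}\,\frac{d_j}{(j-m)!},\qquad d_j:=\frac{(\Lambda j)^j}{j!}.
\end{equation}
Hence
\[
\|w\|_2^2\le\frac{\theta\,\Sigma_m}{m!},\qquad\Sigma_m:=\sum_{j\ge m}\frac{d_j}{(j-m)!\,(j+1)^2}.
\]
Since $d_{j+1}/d_j=\Lambda(1+1/j)^j$, we have
\begin{equation}\label{eq:dratio}
\tfrac{64}{27}\Lambda\le d_{j+1}/d_j<4,\qquad j\ge3 .
\end{equation}
The first terms of $\Sigma_4$, rounded upwards, are
\[
\begin{array}{c|cccccccccc}
j&4&5&6&7&8&9&10&11&12&13\\\hline
&1.887&4.637&6.146&5.735&4.183&2.521&1.300&0.587&0.236&0.086
\end{array}
\]
By \eqref{eq:dratio}, the ratio of the terms with indices $j+1$ and $j$ is less than $4/(j-3)$, which is at most $0.4$ for $j\ge13$. Therefore $\Sigma_4<27.232+0.086/0.6<27.4$. This proves the case $m=4$.

By \eqref{eq:dratio} again, $\Sigma_{m+1}\le4\Sigma_m$. Together with $\theta\le\Lambda$, this proves the cases $m\ge5$. Finally, for $m=3$, \eqref{eq:ajb} and \eqref{eq:dratio} give
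\[
\sum_jw_j^2\beta_j^2\le\frac\Lambda6\sum_{j\ge3}\frac{d_j}{(j-3)!\,(j+2)^2}\le\frac9{128}\sum_{j\ge3}\frac{d_{j+1}}{(j-3)!\,(j+2)^2}=\frac9{128}\Sigma_4<1.93 .\qedhere
\]
\end{proof}

The sums $\gamma_{ij}$ are alternating, and taking absolute values in them would lose too much. We estimate them by writing them as averages of a Jacobi polynomial.

\begin{lemma}\label{lem:gamma}
Assume \eqref{eq:standing} and let $r:=4\eta/(m+1)$. For all $i,j\ge m$:
\begin{enumerate}
\item[a)] $|\gamma_{ij}|\le1$ and $\gamma_{ij}\ge1-r\beta_i\beta_j$.
\item[b)] If $m=3$, then $|\gamma_{ij}-\gamma_{34}|\le r\beta_i\beta_j/3$.
\item[c)] If $m=4$, then $\gamma_{ij}\le1-0.284\,\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $v_h=e^{-\psi(h)}$, where $\psi(s):=\int_0^{1/\alpha}s(s+t)^{-1}dt$. The function $\psi$ is positive and $\psi'$ is completely monotone, so $e^{-\psi}$ is completely monotone. By Bernstein's theorem there is a random variable $Z$ with values in $[0,1]$ such that $\mathbb EZ^{h-1}=v_h/v_1$ for all $h\ge1$ (see Section XIII.4 of \cite{Feller} for both facts).

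Let $T_1,T_2$ be uniformly distributed on $[0,1]$, with $Z,T_1,T_2$ independent. Define $X_{ij}:=Z\,T_1^{1/(i+1)}T_2^{1/(j+1)}$. Then
\[
\mathbb EX_{ij}^{h-1}=\frac{v_h}{v_1}\,\frac{(i+1)(j+1)}{(i+h)(j+h)}.
\]
By \eqref{eq:ab}, $(-1)^{h-1}b_hv_1/(b_1v_h)$ is the coefficient of $s^{h-1}$ in
\[
\phi(s):={}_2F_1(1-k,\,n+2;\,m+1;\,s)=R_{k-1}^{(m,1)}(s).
\]
Consequently,
\begin{equation}\label{eq:avg}
\gamma_{ij}=\mathbb E\,\phi(X_{ij}).
\end{equation}
Let $\sigma:=-\phi'(0)=(k-1)(n+2)/(m+1)$. Then $\sigma v_2/v_1=r$, and so $\sigma\,\mathbb EX_{ij}=r\beta_i\beta_j$. By \eqref{eq:szego}, $|\phi|\le1$ and $|\phi'|\le\sigma$ on $[0,1]$. In particular, $\phi(s)\ge1-\sigma s$ there, and a) follows from \eqref{eq:avg}.

To prove b), we may assume that $i\le j$. If $j\ge4$, then $X_{ij}\ge X_{34}$ pointwise. Otherwise $i=j=3$, and the opposite inequality holds. In either case,
\[
|\gamma_{ij}-\gamma_{34}|\le\sigma\,\mathbb E|X_{ij}-X_{34}|=r\,\bigl|\beta_i\beta_j-\tfrac23\bigr|\le\tfrac13r\beta_i\beta_j,
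\]
where the last step uses $\frac12\le\beta_i\beta_j\le1$.

To prove c), we first show that
\begin{equation}\label{eq:major}
\phi(s)\le\Psi(\sigma s)\quad\text{for }0\le s\le1,\qquad\Psi(x):=1-\tfrac45x+\tfrac15x^2 .
\end{equation}
Put $x=\sigma s$. Since $\Psi>0$ everywhere and $\Psi\ge1$ on $[4,\infty)$, we may assume that $x<4$ and $\phi(s)>0$. The zeros of $\phi$ are positive, so $\phi(s)=\prod_l(1-x_l)$ with $x_l\ge0$ and $\sum_lx_l=x$. The number of negative factors is even and smaller than four.
\begin{itemize}
\item If no factor is negative, then $\phi(s)\le e^{-x}\le\Psi(x)$. The last inequality holds because $\Psi(0)=1$ and $(e^x\Psi(x))'=e^x(x-1)^2/5\ge0$.
\item If two factors are negative, the others lie in $[0,1]$. Then $\phi(s)\le(x/2-1)^2\le\Psi(x)$, because $x<4$.
\end{itemize}
This proves \eqref{eq:major}. Next, for $i,j\ge4$,
\[
\frac{\mathbb EX_{ij}^2}{(\mathbb EX_{ij})^2}=\frac{27}{16}\,\frac{(1+2\alpha)^4}{(1+\alpha)(1+3\alpha)^3}\,\frac{(i+2)^2}{(i+1)(i+3)}\,\frac{(j+2)^2}{(j+1)(j+3)}\le\frac{27}{16}\Bigl(\frac{36}{35}\Bigr)^2<1.79 .
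\]
By \eqref{eq:avg} and \eqref{eq:major},
\[
\gamma_{ij}\le1-0.8\,t+0.358\,t^2,\qquad t:=r\beta_i\beta_j\in\bigl[\tfrac59\eta,\tfrac45\eta\bigr].
\]
This convex function of $t$ is largest at an endpoint of the interval. Using $\eta^2\le\Lambda\eta$, its values at the two endpoints are at most $1-0.284\,\eta$ and $1-0.307\,\eta$, respectively.
\end{proof}

\begin{proposition}\label{prop:pd}
If $3\le m\le n$ and $0<\alpha\le\Lambda/n^2$, the eigenvalues of $I-(-1)^mS$ lie in $(0.01,5)$. In particular, $\Delta_{n,m}(\alpha)>0$.
\end{proposition}

\begin{proof}
If $n=3$, then $S$ is the number $u_3v_1\in(0,1)$ and the claim is clear. So assume \eqref{eq:standing}. We use \eqref{eq:frob} and Lemmas \ref{lem:w} and \ref{lem:gamma} in each of the following cases.

\emph{Case $m\ge6$.} Here $\|S\|_2\le\|w\|_2^2<0.89$.

\emph{Case $m=5$.} Here $r\le2\Lambda/3<1$, and so $0\le\gamma_{ij}\le1$. Thus $S=\frac12ww^T+M$ with $\|M\|_2\le\frac12\|w\|_2^2<0.67$. The eigenvalues of $I+S$ lie in $(0.33,2.33)$.

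\emph{Case $m=4$.} We have $\gamma_{ij}\ge1-0.8\Lambda=-0.16$, and hence $|\gamma_{ij}|\le1-0.284\,\eta$. By \eqref{eq:eta},
\[
\eta\ge\theta-5\alpha-2\alpha\Lambda\ge\theta-8\alpha .
\]
On the other hand, $\theta\le\alpha(n-3)(n+1)\le\Lambda-(2n+3)\alpha\le\Lambda-11\alpha$. It follows that $\eta\ge\theta-\frac34(\Lambda-\theta)$, and
\[
\theta\,(1-0.284\,\eta)\le\theta\,(1.30885-0.497\,\theta)\le\frac{1.30885^2}{4\cdot0.497}<0.862 .
\]
Therefore $\|S\|_2\le1.142\cdot0.862<0.99$.

\emph{Case $m=3$.} Here $r\le\Lambda$, and so $\gamma_{34}\ge1-2\Lambda/3>0$. We have $S=\gamma_{34}ww^T+M$ with
\[
\|M\|_2\le\frac\Lambda3\sum_jw_j^2\beta_j^2<0.94 .
\]
Also, $\|S\|_2\le\|w\|_2^2\le\frac{25}{16}\cdot1.93<4$. The eigenvalues of $I+S$ lie in $(0.06,5)$.

The last assertion follows from Theorem \ref{thm:fac}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $q=1$, $n\ge2$ and $\alpha\in\mathbb R$. Let $c_n$ be the smallest node of the $n$-point right Gauss--Radau rule on $[0,1]$.
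\begin{enumerate}
\item[a)] $G_n$ is STP if and only if $\alpha<c_n$.
\item[b)] $G_n$ is TP if and only if $\alpha\le c_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $0<\alpha<c_n$ and $2\le N\le n$. By Lemma \ref{lem:cn}, $\alpha<c_N<\Lambda/N^2$. Proposition \ref{prop:radau} gives $\Delta_{N,2}>0$, and Proposition \ref{prop:pd} gives $\Delta_{N,m}>0$ for $3\le m\le N$. So $G_n$ is STP by Lemma \ref{lem:test}. The case $\alpha\le0$ is Theorem \ref{thm:known}. At $\alpha=c_n$ the matrix is TP by continuity, but it is not STP because $\Delta_{n,2}=0$.

Conversely, suppose that $G_n$ is TP. By Lemma \ref{lem:test} and Proposition \ref{prop:radau}, $F_N(\alpha)\ge0$ for $2\le N\le n$. As $F_2(x)=1-3x$, we have $\alpha\le c_2$. Suppose that $\alpha\le c_{N-1}$ for some $3\le N\le n$. By interlacing, $\alpha$ is smaller than the second zero of $F_N$, and then $F_N(\alpha)\ge0$ forces $\alpha\le c_N$. By induction, $\alpha\le c_n$.
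\end{proof}

\section{Total positivity of Gram matrices for $q\ne1$}\label{sec:q}

Fix $q>0$, $q\ne1$, and put $p:=\min(q,1/q)$. We write $(p;p)_s:=\prod_{l=1}^s(1-p^l)$ and $\qbinom js_p:=(p;p)_j/((p;p)_s(p;p)_{j-s})$. For $\alpha\ge0$ and $j\ge2$, the largest zero of $A_j$ is
\[
z_j:=\alpha\kappa_j,\qquad\kappa_j:=[j]\max(q^{-1},q^{1-j})=\frac{p^{1-j}(1-p^j)}{|1-q|}.
\]
In particular, for $2\le j\le n$,
\begin{equation}\label{eq:zj}
z_j=z_n\,p^{n-j}\,\frac{1-p^j}{1-p^n}\le z_n\,p^{n-j}.
\end{equation}
By the $q$-binomial theorem and Euler's expansion (see Chapter 1 of \cite{GR}),
\begin{equation}\label{eq:Bexp}
B_j(x)=x\prod_{l=0}^{j-2}(x-z_jp^l)=\sum_{s=0}^{j-1}(-z_j)^sp^{\binom s2}\qbinom{j-1}s_p\,x^{j-s},
\end{equation}
\[
\mathcal E(z):=\prod_{l\ge0}(1-zp^l)=\sum_{s\ge0}\frac{(-z)^sp^{\binom s2}}{(p;p)_s}.
\]
The Gaussian coefficients in \eqref{eq:Bexp} lie between $0$ and $\Gamma:=1/\mathcal E(p)$.

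\begin{lemma}\label{lem:qminors}
If $n$ is sufficiently large, depending only on $q$, then $\Delta_{n,m}>0$ whenever $2\le m\le n-1$ and $0\le z_n\le1$.
\end{lemma}

\begin{proof}
Expand the rows of \eqref{eq:Delta} by \eqref{eq:Bexp} and apply \eqref{eq:cauchy}. This gives
\begin{equation}\label{eq:multi}
\frac{\Delta_{n,m}(\alpha)}{\Delta_{n,m}(0)}=\sum_s\rho_s\prod_{j=m}^n(-z_j)^{s_j}p^{\binom{s_j}2}\qbinom{j-1}{s_j}_p ,
\end{equation}
where $s=(s_m,\ldots,s_n)$ ranges over the integer vectors with $0\le s_j<j$, and
\[
\rho_s:=\prod_{m\le i<j\le n}\frac{(j-s_j)-(i-s_i)}{j-i}\ \prod_{j=m}^n\prod_{h=1}^k\frac{j+h}{j-s_j+h}.
\]
Write $|s|:=\sum_js_j$. Each factor of the first product has modulus at most $(1+1/(j-i))^{s_i+s_j}$, and
\[
\prod_{i\ne j}\Bigl(1+\frac1{|j-i|}\Bigr)=(j-m+1)(n-j+1)\le k^2 .
\]
In the second product, the inner factor equals $\prod_{i=j-s_j+1}^j(i+k)/i\le(k+1)^{s_j}$. Hence
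\begin{equation}\label{eq:rho}
|\rho_s|\le\bigl(k^2(k+1)\bigr)^{|s|}.
\end{equation}

\emph{Minors of large order.} Let $N_i:=\#\{j:\ j-s_j<i\le j\}$, so that $\sum_iN_i=|s|$. By \eqref{eq:zj},
\[
\prod_jz_j^{s_j}p^{\binom{s_j}2}\le p^{\sum_i(n-i)N_i}.
\]
If $\rho_s\ne0$, the integers $j-s_j$ are distinct. Then, for $m\le i<n$,
\[
N_i-N_{i+1}=1-\#\{j:\ j-s_j=i\}\ge0 .
\]
We apply Chebyshev's sum inequality to the indices $m\le i\le n$, and we use $n-i\ge k$ for $i<m$. This yields $\sum_i(n-i)N_i\ge(k-1)|s|/2$. There are at most $k^t$ vectors $s$ with $|s|=t$, and the term of \eqref{eq:multi} with $s=0$ is $1$. Therefore
\[
\Bigl|\frac{\Delta_{n,m}(\alpha)}{\Delta_{n,m}(0)}-1\Bigr|\le\sum_{t\ge1}\Bigl(\Gamma k^3(k+1)\,p^{(k-1)/2}\Bigr)^t .
\]
The right-hand side is at most $1/2$ for all $k\ge k_0$, where $k_0$ depends only on $q$.

\emph{Minors of bounded order.} Fix $k$ with $2\le k<k_0$, regard $z=z_n\in[0,1]$ as the parameter, and let $n\to\infty$. Label the rows by $j=m+i$, $0\le i<k$. By \eqref{eq:rho}, the terms of \eqref{eq:multi} are dominated by the summable family $\prod_i\Gamma\,(k^2(k+1))^{s_i}p^{\binom{s_i}2}$. So \eqref{eq:multi} converges, uniformly in $z$, to
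\begin{equation}\label{eq:limit}
\sum_{s_0,\ldots,s_{k-1}\ge0}\ \prod_{0\le i<l<k}\frac{(l-s_l)-(i-s_i)}{l-i}\ \prod_{i=0}^{k-1}\frac{(-zp^{k-1-i})^{s_i}p^{\binom{s_i}2}}{(p;p)_{s_i}} .
\end{equation}
The Wronskian of $x^{t_0},\ldots,x^{t_{k-1}}$ at $x=1$ is $\prod_{i<l}(t_l-t_i)$. Hence \eqref{eq:limit} is the Wronskian at $x=1$ of the functions
\[
x^i\,\mathcal E(zp^{k-1-i}/x)=\mathcal E(zp^{k-1}/x)\prod_{l=1}^i(x-zp^{k-1-l}),\qquad0\le i<k,
\]
divided by $\prod_{i<l}(l-i)$. These functions are a common factor times monic polynomials of degrees $0,\ldots,k-1$. Thus \eqref{eq:limit} equals $\mathcal E(zp^{k-1})^k\ge\mathcal E(p)^k>0$. Only finitely many values of $k$ occur here, so the proof is complete.
\end{proof}

It remains to study $\Delta_{n,n}=\int_0^1B_n(x)\,dx$. By \eqref{eq:Bexp}, $(n+1)\Delta_{n,n}=g_n(z_n)$, where
\[
g_n(z):=\sum_{s\ge0}\omega_{n,s}\frac{(-z)^sp^{\binom s2}}{(p;p)_s},\qquad
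\omega_{n,s}:=\begin{cases}\dfrac{n+1}{n+1-s}\displaystyle\prod_{l=1}^s(1-p^{n-l}),&s<n,\\[6pt]0,&s\ge n.\end{cases}
\]

\begin{lemma}\label{lem:corner}
For all sufficiently large $n$, the polynomial $g_n$ has exactly one zero $\zeta_n$ in $[0,1]$. This zero is simple, and $\zeta_n=1-1/n+o(1/n)$.
\end{lemma}

\begin{proof}
For fixed $s$ we have $n(\omega_{n,s}-1)\to s$. For $s<n$,
\[
|\omega_{n,s}-1|\le\frac s{n+1-s}+\frac{p^{n-s}}{1-p},\qquad n\le(s+1)(n-s).
\]
For $s\ge n$ we have $n|\omega_{n,s}-1|\le s$. Thus $n|\omega_{n,s}-1|=O((s+1)^2)$ uniformly in $n$. By dominated convergence,
\begin{equation}\label{eq:gE}
n\bigl(g_n(z)-\mathcal E(z)\bigr)\longrightarrow z\,\mathcal E'(z)\quad\text{locally uniformly in }\mathbb C .
\end{equation}
The only zero of $\mathcal E$ in $|z|<1/p$ is the simple zero $z=1$. By Hurwitz's theorem, for large $n$ the real polynomial $g_n$ has exactly one zero $\zeta_n$ in $|z|<p^{-1/2}$, counted with multiplicity. This zero is real and tends to $1$. By \eqref{eq:gE}, $n\,\mathcal E(\zeta_n)\to-\mathcal E'(1)$, which means that $n(\zeta_n-1)\to-1$.
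\end{proof}

\begin{theorem}\label{thm:q}
Let $q>0$, $q\ne1$, and $p=\min(q,1/q)$. There is an integer $n_0(q)$ such that, for every $n\ge n_0(q)$, the equation $\int_0^1A_n(x)\,dx=0$ in the unknown $\alpha$ has a smallest positive root $\alpha_n$, and the following hold for $\alpha\in\mathbb R$.
\begin{enumerate}
\item[a)] $G_n$ is STP if and only if $\alpha<\alpha_n$.
\item[b)] $G_n$ is TP if and only if $\alpha\le\alpha_n$.
\end{enumerate}
Moreover, $\alpha_n=|1-q|\,p^{n-1}\bigl(1-1/n+o(1/n)\bigr)$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:corner}, for large $n$ the root is $\alpha_n=\zeta_n/\kappa_n$, and the asymptotic formula follows. Choose $n_1$ such that, for all degrees $N\ge n_1$, the conclusions of Lemmas \ref{lem:qminors} and \ref{lem:corner} hold and $p<\zeta_N<1$. By continuity, there is $\alpha^*>0$ such that all $\Delta_{N,m}$ with $N<n_1$ are positive for $0\le\alpha\le\alpha^*$. Choose $n_0\ge n_1$ such that $1/\kappa_n\le\alpha^*$ for all $n\ge n_0$.

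Let $n\ge n_0$ and $0<\alpha<\alpha_n$. Then $z_n<\zeta_n$ and, by \eqref{eq:zj}, $z_N\le p<\zeta_N$ for $n_1\le N<n$. As $g_N(0)=1$, the two lemmas give $\Delta_{N,m}>0$ for $n_1\le N\le n$. For $N<n_1$ the same holds because $\alpha<\alpha^*$. So $G_n$ is STP by Lemma \ref{lem:test}. The case $\alpha\le0$ is Theorem \ref{thm:known}. At $\alpha=\alpha_n$ the matrix is TP by continuity, and it has a zero entry.

Conversely, let $\alpha>0$ and suppose that $G_n$ is TP. Let $P_0,P_1,\ldots$ be the orthonormal polynomials on $[0,1]$ with positive leading coefficients, and write $A_j=\sum_{l\le j}K_{jl}P_l$. Then $G_n=KK^T$, where $K$ is lower triangular with positive diagonal. For $l<n$, the minor of $G_n$ with rows $0,\ldots,l-1,n$ and columns $0,\ldots,l$ is a positive multiple of $K_{nl}$. Hence $K_{nl}\ge0$ for all $l$. Every $P_l$ is positive on $[1,\infty)$, so $A_n$ is positive there too, and $z_n<1$. Since also $g_n(z_n)\ge0$, Lemma \ref{lem:corner} gives $z_n\le\zeta_n$, that is, $\alpha\le\alpha_n$.
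\end{proof}

The restriction to large degrees cannot be dropped; in fact, $n_0(q)\to\infty$ as $q\to1$. To see this, fix $n\ge3$. For $q=1$, Proposition \ref{prop:pd} shows that $\int_0^1A_n>0$ for $0\le\alpha\le\Lambda/n^2$. By Theorem \ref{thm:main} and Lemma \ref{lem:cn}, $G_n$ has a negative minor at $\alpha=\Lambda/n^2$. Both facts persist for $q$ close to $1$, so the conclusion of Theorem \ref{thm:q} fails for this $n$ and such $q$.

\section{Computations with Abel polynomials to high relative accuracy}\label{sec:hra}

We return to $q=1$. The bidiagonal factorization of an STP matrix $G$ is encoded in a matrix $BD(G)$ \cite{Koev05}. Its diagonal holds the diagonal pivots of the Neville elimination of $G$. Its lower and upper parts hold the multipliers of the Neville elimination of $G$ and of $G^T$. We number rows and columns from $0$.

A quantity is computed to \emph{high relative accuracy} (HRA) if its relative error is at most a constant times the unit roundoff $\varepsilon$, with a constant that does not depend on $\varepsilon$. We use the standard model of floating point arithmetic, without overflow or underflow.

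Put $\delta_{N,m}:=\Delta_{N,m}(\alpha)/\Delta_{N,m}(0)$, with the convention $\delta_{m-1,m}:=1$. Then $\delta_{N,0}=\delta_{N,1}=1$ and $\delta_{N,2}=F_N(\alpha)$. For $m\ge3$, $\delta_{N,m}$ is given by \eqref{eq:fac}.

\begin{corollary}\label{cor:hra}
Let $q=1$, $n\ge2$ and $0<\alpha<c_n$. Then $BD(G_n)$ is symmetric, and
\begin{equation}\label{eq:BD}
BD(G_n)_{i,i}=\frac{i!^4}{(2i)!\,(2i+1)!},\qquad
BD(G_n)_{i,j}=\frac{i^2}{(i+j)(i+j+1)}\,\frac{\delta_{i,i-j}\,\delta_{i-2,i-j-1}}{\delta_{i-1,i-j}\,\delta_{i-1,i-j-1}},\quad j<i .
\end{equation}
These entries can be computed in $O(n^5)$ operations. To first order in $\varepsilon$, their relative errors are
\[
O\Bigl(n^3+\frac n{1-\alpha/c_n}\Bigr)\,\varepsilon ,
\]
where the implied constant is absolute.
\end{corollary}

\begin{proof}
The $(i,j)$ pivot of the Neville elimination is the quotient of initial minors $\Delta_{i,i-j}/\Delta_{i-1,i-j}$, with an empty determinant equal to $1$. The $(i,j)$ multiplier is the quotient of the $(i,j)$ and $(i-1,j)$ pivots \cite{GP}. Comparing with the case $\alpha=0$, which is the Hilbert matrix and is evaluated by \eqref{eq:cauchy}, we obtain \eqref{eq:BD}. It remains to compute the $O(n^2)$ numbers $\delta_{N,m}$ with $2\le m\le N\le n$.

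For $m=2$, the terms of \eqref{eq:F} are bounded by $\Lambda^l/l!^2$. So $F_N(\alpha)$ is computed with absolute error $O(N)\varepsilon$. The reciprocals of the zeros of $F_N$ have sum $N^2-1$. Hence the sum of $\alpha/\xi$ over the zeros $\xi\ne c_N$ is at most $c_N(N^2-1)-1<0.45$. It follows that
\[
F_N(\alpha)\ge0.55\,(1-\alpha/c_N)\ge0.55\,(1-\alpha/c_n).
\]

For $m\ge3$, we use the notation of Section \ref{sec:tp} with $N$ in place of $n$. We have $1-j\alpha>1/2$ for $j\le N$. So $a_j$ and $b_h$ are computed with relative errors $O(N)\varepsilon$, and the two products in \eqref{eq:fac} with relative errors $O(N^2)\varepsilon$. Moreover,
\[
\frac{b_{h+1}}{b_h}\le e\,\alpha(h+1)\,\frac{(N+h+1)(k-h)}{h(m+h)}\le\frac4h ,
\]
and therefore $\sum_hb_h\le e^4b_1$. Thus $S_{ij}$ is computed with absolute error $O(N)\varepsilon\,w_iw_j$. As $\|w\|_2^2<4$, the error in $S$ has norm $O(N)\varepsilon$.

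By Proposition \ref{prop:pd}, the matrix $I-(-1)^mS$ is positive definite, and both it and its inverse have norms bounded by absolute constants. Its Cholesky factorization has backward error $O(N^2)\varepsilon$ in norm (see Chapter 10 of \cite{Higham}). Hence its determinant is obtained with relative error $O(N^3)\varepsilon$, at a cost of $O(N^3)$ operations.
\end{proof}

Consequently, for $0<\alpha\le\tau c_n$ with a fixed $\tau<1$, the matrix $BD(G_n)$ is available to HRA. The algorithms of \cite{Koev05,Koev07,MM} then give to HRA the eigenvalues and the inverse of $G_n$, as well as the solution of $G_ny=d$ when the entries of $d$ alternate in sign. The factor $1/(1-\alpha/c_n)$ reflects the conditioning of the problem with respect to $\alpha$. Indeed, $BD(G_n)_{n,n-2}$ is a constant multiple of $F_n(\alpha)/F_{n-1}(\alpha)$, which has a simple zero at $c_n$.

As an illustration, take $n=3$. With $F_2=1-3\alpha$, $F_3=1-8\alpha+10\alpha^2$ and $\delta:=\delta_{3,3}=1-8\alpha+18\alpha^2>0$, we have
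\[
BD(G_3)=\begin{pmatrix}
1&\frac12&\frac23F_2&\frac34\,\delta/F_2\\[3pt]
\frac12&\frac1{12}&\frac13&\frac9{20}F_3/F_2\\[3pt]
\frac23F_2&\frac13&\frac1{180}&\frac3{10}\\[3pt]
\frac34\,\delta/F_2&\frac9{20}F_3/F_2&\frac3{10}&\frac1{2800}
\end{pmatrix}.
\]
All the entries are positive exactly when $\alpha<(4-\sqrt6)/10=c_3$.

\section{Conclusions and final remarks}

The sufficient condition $\alpha\le0$ of \cite{KMRR} for the Gram matrix has been replaced by a necessary and sufficient one in two situations: for $q=1$ in every degree $n\ge2$, and for fixed $q\ne1$ in all sufficiently large degrees. In both, the TP matrices correspond to a closed half-line of parameters with a positive endpoint. They therefore include Gram matrices of bases that change sign on the interval of integration. The endpoint is of order $n^{-2}$ in the first situation and exponentially small in the second.

We have not determined the threshold for $q\ne1$ and $n<n_0(q)$. The regime in which $q\to1$ and $n\to\infty$ together is of particular interest, since the obstruction must then pass from a minor of order $n-1$ to a single entry. Accurate computation of the bidiagonal factorization for $q\ne1$ and $\alpha>0$ is also left open.

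\end{document}
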